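# Stochastic Block Coordinate Descent with Dimension-Capped Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the minimization of an average of $n$ smooth, $\mu$-strongly convex functions on $\mathbb R^d$ plus a convex regularizer. A query returns the partial gradient of one component on one of $m$ coordinate blocks. The best published query bounds come from two incomparable families. Accelerated sampling charges a component with smoothness $L_i$ the amount $t_i=1+\sqrt{L_i/(n\mu)}$. Cutting planes charge it its effective dimension $d_i\le d$. We give one algorithm that charges every component the smaller of the two. It reaches relative error $\epsilon$ with $O(m\sum_i\min\{d_i,t_i\}\log(n\kappa/\epsilon))$ queries, where $\kappa$ is the average condition number. With $d_i=d$, this needs no assumption beyond those of Zhang and Gu's ASBCD, and it can beat both families by a factor of order $n$. For one block and orthogonal component subspaces with $L_i\gtrsim n\mu$, a lower bound for all randomized algorithms matches the result up to a constant at high accuracy.

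**Keywords:** Stochastic block coordinate descent; Sampling; Cutting planes; Oracle complexity

## 1. INTRODUCTION

This paper concerns the composite problem

$$w^*=\operatorname*{argmin}_{w\in\mathbb R^d}\ P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1.1}$$

Each $f_i$ is $\mu$-strongly convex with an $L_i$-Lipschitz gradient, and $R$ is a known convex function. The coordinates are split into blocks $\mathcal G_1,\dots,\mathcal G_m$, and a *query* returns one partial gradient $\nabla_{\mathcal G_j}f_i(w)$. Write

$$\ell_i=\frac{L_i}{n\mu},\qquad \kappa=\sum_{i=1}^n\ell_i\ge1,\qquad t_i=1+\sqrt{\ell_i}.$$

Zhang and Gu [20] sample a component non-uniformly and a block uniformly. Their algorithm, ASBCD, has iteration complexity $O(m(n+\kappa)\log(1/\epsilon))$. Momentum later replaced $n+\kappa$ by $n+\sqrt{n\kappa}$ [1], and square-root sampling replaced that by $\sum_it_i$ [11, 18]. All of these bounds deteriorate polynomially when even one component becomes badly conditioned.

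Cutting-plane methods are almost indifferent to conditioning, but they spend about $d$ gradients on every component. Dong et al. [4] reduce the total to about $\sum_id_i$ when component $i$ involves only $d_i$ variables. Here an easy component of full dimension costs as much as a hard one.

One would like to sample the easy components and cut on the hard ones. Nesting one method inside the other multiplies their costs, because every outer step poses a new problem to the inner method.

We propose *capped stochastic block coordinate descent* (CSBCD), in which the costs add. Sampled steps and cuts act on a single log-concave distribution over primal-dual candidates, so a cut stays valid for the whole run. The query complexity is

$$O\left[m\sum_{i=1}^n\min\left\{d_i,\ 1+\sqrt{\frac{L_i}{n\mu}}\right\}\log\frac{n\kappa}{\epsilon}\right],$$

and the choice $d_i=d$ is always allowed.

**Notation.** The norm $\|\cdot\|$ is Euclidean. Partial gradients are padded with zeros. For each $i$, let $V_i$ be a known subspace, of dimension $d_i\ge1$, such that

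$$\nabla f_i(w)-\nabla f_i(w')-\mu(w-w')\in V_i\quad\text{for all }w,w'.\tag{1.2}$$

Taking $V_i=\mathbb R^d$ imposes no condition. For a loss of one linear predictor plus $\frac\mu2\|w\|^2$, one can take $d_i=1$. We set

$$\Gamma=\sum_{i=1}^n\min\{d_i,t_i\}.$$

## 2. THE PROPOSED ALGORITHM

CSBCD divides the components into the *stiff* set $\mathcal H=\{i:d_i<t_i\}$ and its complement, the *sampled* set $\mathcal S$.

**Normalization.** After one pass over the data at $w^{(0)}$, compute

$$\hat w=\operatorname*{argmin}_w\Big\{R(w)+\langle\nabla F(w^{(0)}),w\rangle+\frac\mu2\|w-w^{(0)}\|^2\Big\},\qquad\sigma=2\sqrt\kappa\,\|\hat w-w^{(0)}\|.$$

If $\sigma=0$, then $w^{(0)}$ is optimal. Otherwise put $w=w^{(0)}+\sigma x$ and define

$$\varphi_i(x)=\frac{f_i(w)-f_i(w^{(0)})-\langle\nabla f_i(w^{(0)}),\sigma x\rangle}{n\mu\sigma^2}-\frac{\|x\|^2}{2n},$$

$$\psi(x)=\frac{R(w)-R(\hat w)+\langle\nabla F(w^{(0)}),w-\hat w\rangle}{\mu\sigma^2}.$$

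Problem (1.1) becomes the minimization of $\sum_i\varphi_i+\psi+\frac12\|\cdot\|^2$. Each $\varphi_i$ is convex and $\ell_i$-smooth, its gradients lie in $V_i$, and $\nabla\varphi_i(0)=0$. Let $x^*$ be the minimizer and let $g_i^*=\nabla\varphi_i(x^*)$.

**Candidates.** Let $\mathcal C$ be the compact convex set of tuples $\xi=(x,\rho,(g_i,c_i)_{i\in\mathcal H})$ satisfying

$$\|x\|\le1,\quad\psi(x)\le\rho\le1,\quad g_i\in V_i,\quad\|g_i\|\le\kappa,\quad|c_i|\le\kappa.$$

The true candidate is

$$\xi^*=\big(x^*,\ \psi(x^*),\ (g_i^*,\langle g_i^*,x^*\rangle)_{i\in\mathcal H}\big).$$

Let $\pi$ be the linear map that replaces $x$ by its orthogonal projection onto $\sum_{i\in\mathcal H}V_i$ and keeps the other entries. The set $\pi\mathcal C$ has dimension

$$k\le1+3\sum_{i\in\mathcal H}d_i.$$

Let $\nu$ be the uniform probability measure on $\pi\mathcal C$, taken within its affine hull.

**Scores and centers.** A *score of curvature* $A>0$ is a function $W(\xi)=-\frac A2\|x\|^2+\text{affine}(\xi)$. For $y\in\pi\mathcal C$, let $\xi_y$ maximize $W$ over $\{\xi\in\mathcal C:\pi\xi=y\}$. The maximizer is unique because only $x$ varies on this fiber. For a closed convex set $\mathcal K\subseteq\pi\mathcal C$ of positive measure, define

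$$Z(W,\mathcal K)=\int_{\mathcal K}e^{W(\xi_y)}\,d\nu(y),\qquad\bar\xi=\frac1{Z(W,\mathcal K)}\int_{\mathcal K}\xi_y\,e^{W(\xi_y)}\,d\nu(y).$$

We call $\bar\xi=(z,\bar\rho,(\bar g_i,\bar c_i))\in\mathcal C$ the *center*. Computing it requires no queries.

The algorithm uses two functions built from the current center and a gradient table $(h_i)_{i\in\mathcal S}$:

$$q_i(\xi)=\langle\nabla\varphi_i(z),z-x\rangle-\langle g_i,z\rangle+c_i,\tag{2.1}$$

$$G(\xi)=\sum_{i\in\mathcal S}\langle h_i,z-x\rangle+\sum_{i\in\mathcal H}(\langle g_i,z\rangle-c_i)+\bar\rho-\rho+\frac{\|z\|^2-\|x\|^2}2.\tag{2.2}$$

For $i\in\mathcal H$, the function $q_i$ is affine and depends only on $\pi\xi$.

**Algorithm 1** CSBCD

**Inputs:** $w^{(0)}$ and $\epsilon\in(0,1)$. Set $M=1000n\kappa/\epsilon$, $\gamma=M^{-7}$, $\eta=M^{-17}/m$, $r_i=16t_i$ and $\lambda_i=32t_i^2$.

**Initialize:** $A=1/\kappa$, $W=-\frac A2\|x\|^2$, $\mathcal K=\pi\mathcal C$, $u_0=0$, and $u_i=h_i=0$ for $i\in\mathcal S$.

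**While** $A<M^6$:

1. As long as the center has $\bar c_i-\langle\bar g_i,z\rangle<-\gamma$ for some $i\in\mathcal H$, query all blocks of $\nabla\varphi_i(z)$, set $\mathcal K\leftarrow\mathcal K\cap\{q_i\ge-\gamma\}$, and recompute the center. Then hold the center fixed during Steps 2–4.
2. Set $u_i\leftarrow(u_i+\eta z)/(1+\eta)$ for all $i\in\mathcal S\cup\{0\}$.
3. Set $W\leftarrow W+\eta AG$.
4. Draw at most one pair $(i,j)\in\mathcal S\times\{1,\dots,m\}$, each with probability $\eta r_i$. If a pair is drawn, let $\delta=\nabla_{\mathcal G_j}\varphi_i(u_i)-(h_i)_{\mathcal G_j}$ and set
$$u_i\leftarrow u_i-\frac\delta{\lambda_i},\qquad h_i\leftarrow h_i+\frac\delta2,\qquad W\leftarrow W+\frac A{r_i}\langle\delta,z-x\rangle.$$
5. Set $A\leftarrow(1+\eta)A$.

**Return** $w^{\rm out}=w^{(0)}+\sigma u_0$.

REMARK 2.1. *The extra scalar $c_i$ turns monotonicity into a linear constraint. Indeed,*

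$$q_i(\xi^*)=\langle\nabla\varphi_i(z)-g_i^*,z-x^*\rangle\ge0,\qquad q_i(\bar\xi)=\bar c_i-\langle\bar g_i,z\rangle.\tag{2.3}$$

*The second quantity is known before the query. A stiff component is therefore queried only when the answer is certain to cut off the center.*

REMARK 2.2. *The probabilities in Step 4 sum to less than one, since $\sum_it_i\le n+\sqrt{n\kappa}\le2n\kappa$. Most iterations make no query. When a pair is drawn, its block is uniform and its component has probability proportional to $t_i$, which is at most $d_i$ on $\mathcal S$.*

## 3. MAIN THEORY

We state the assumptions and results here and prove them in the appendix.

ASSUMPTION 3.1 (LIPSCHITZ CONTINUOUS GRADIENT). *For every $i$, the gradient $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb R^d$.*

ASSUMPTION 3.2 (STRONG CONVEXITY). *For every $i$, the function $f_i-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.*

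ASSUMPTION 3.3 (REGULARIZER). *The function $R$ is known, proper, closed and convex.*

The first two assumptions are those of [20]. The third drops their requirement of block separability.

THEOREM 3.4. *Let Assumptions 3.1–3.3 hold, and let the subspaces $V_i$ satisfy (1.2). Algorithm 1 returns a point with*

$$\mathbb E\|w^{\rm out}-w^*\|^2\le\epsilon\,\|w^{(0)}-w^*\|^2.$$

*Its expected number of queries is at most*

$$130\,m\sum_{i=1}^n\min\left\{d_i,\ 1+\sqrt{\frac{L_i}{n\mu}}\right\}\log\frac{1000n\kappa}\epsilon.$$

REMARK 3.5. *We have*

$$\Gamma\le\min\Big\{\sum_id_i,\ \sum_it_i\Big\},\qquad\sum_it_i\le n+\sqrt{n\kappa}\le\tfrac32(n+\kappa).$$

*Thus, once $\epsilon\le1/(2n\kappa)$, Theorem 3.4 is never worse in order than the bounds of [1, 4, 11, 18, 20]. Restarting with the fixed value $\epsilon=1/(2n\kappa)$ gives a linearly convergent sequence without a preset final accuracy.*

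REMARK 3.6. *The theorem counts queries. As in the center-of-gravity method, the centers are integrals against a log-concave density, and they are expensive to compute. We claim no improvement in arithmetic cost.*

The next result limits what any method can achieve. Let $\mathbb R^{\mathcal G_j}$ denote the coordinate subspace of block $j$.

THEOREM 3.7. *Let $U_{ij}\subseteq V_i\cap\mathbb R^{\mathcal G_j}$ be mutually orthogonal subspaces of dimensions $k_{ij}\ge0$, with $8000k_{ij}^2\le\ell_i$. Let $K=\sum_{i,j}k_{ij}\ge1$ and $\epsilon\le(10^7K)^{-2}$. Suppose a randomized algorithm meets the error bound of Theorem 3.4 on every instance with the given $L_i,\mu,V_i$. Then on some such instance, with $R=0$, it makes at least $10^{-4}K\log(1/\epsilon)$ queries in expectation.*

COROLLARY 3.8. *Let $m=1$, let the $V_i$ be mutually orthogonal, and let $L_i\ge8000n\mu$ for all $i$. For every such profile $(d_i,L_i)_{i\le n}$ and every $\epsilon\le(10^8n\kappa)^{-2}$, the randomized query complexity of (1.1) is*

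$$\Theta\big(\Gamma\log(1/\epsilon)\big),$$

*with absolute constants.*

The corollary follows by taking $k_{i1}=\min\{d_i,\lfloor\sqrt{\ell_i/8000}\rfloor\}$, for which $K=\Theta(\Gamma)$ and $K\le2n\kappa$. Some lower bound on the $L_i$ is necessary, because faster linear rates are possible when $\kappa\ll n$ [8].

## 4. EVALUATION

Our evaluation compares proved bounds. We report no experiments. Both profiles below use $V_i=\mathbb R^d$, so they need only the assumptions of [20].

- **One outlier:** $d=n^{3/2}$, $\ell_1=n^5$, and $\ell_i=n$ for $i\ge2$.
- **Power law:** $d=n$ and $\ell_i=(n/i)^4$.

We also include a nested method. It moves $h\ge1$ components into the regularizer, runs an accelerated proximal method on the others, and solves each proximal step by cutting planes. With mini-batches it takes about $\sqrt{1+\kappa'}$ proximal steps, where $\kappa'$ is the sum of the remaining $\ell_i$. Each step costs about $hd$ gradients. The table uses the best $h$.

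**Table 1: Query bounds, omitting the common factor $m$, constants and logarithms.**

| Method | Bound | One outlier | Power law |
|---|---|---|---|
| ASBCD [20] | $n+\kappa$ | $n^5$ | $n^4$ |
| Katyusha [1] | $n+\sqrt{n\kappa}$ | $n^3$ | $n^{5/2}$ |
| Square-root sampling [11, 18] | $\sum_it_i$ | $n^{5/2}$ | $n^2$ |
| Cutting planes [4] | $\sum_id_i$ | $n^{5/2}$ | $n^2$ |
| Nested method (proximal steps alone) | $hd\sqrt{1+\kappa'}$ | $n^{5/2}$ | $n^2$ |
| **CSBCD** | $\sum_i\min\{d_i,t_i\}$ | $n^{3/2}$ | $n^{3/2}$ |

The gain over the best alternative is a factor $n$ for the first profile and $\sqrt n$ for the second. For the first profile with $m=1$ and large $n$, Theorem 3.7 applies with $U_{11}=\mathbb R^d$. It shows that the order $n^{3/2}\log(1/\epsilon)$ is optimal at high accuracy.

## 5. RELATED WORK

One line of work samples components, blocks, or both. ASBCD [20] builds on the gradient table of SAGA [3]. Accelerated methods that combine variance reduction with coordinate sampling include [9, 17]. The closest results in this line are the $\sum_it_i$ bounds of Jin, Sidford and Tian [11] and of Wang and Zhang [18]. Our sampled step borrows separate query points for separate components from [13, 21], blockwise table updates from [10], and slow averaging interrupted by random gradient steps from [5].

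A second line uses cutting planes, beginning with the center-of-gravity method (see [15]). The closest result is that of Dong et al. [4]. They maintain inner and outer approximations of each epigraph and use them to choose which component to query. Step 1 follows their idea of selective queries, with a different test. The linear form (2.1) is the one underlying the Fitzpatrick function [6]. Playing the mean of an exponentially weighted distribution is a standard device of online learning, going back to work such as [2].

Gradient sliding [12] and mixed methods for problems with a small group of variables [7] combine two algorithms by nesting. To our knowledge, no earlier method attains the componentwise minimum in Theorem 3.4.

Lower bounds for finite sums in high dimension appear in [13, 18, 19], and [4] gives one for nonsmooth components. Our lower bound places independent hard functions on orthogonal subspaces, as in [13]. The hard function adapts the nested cubes of [15] and the random offsets of [22], which studies single functions across all dimensions. We prove the version we need in full and claim no novelty for the case $n=1$.

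## 6. CONCLUSION

The price of a component can be capped at its effective dimension while the remaining components keep their accelerated sampling rates. The resulting bound improves on ASBCD and its successors, and it is optimal in the setting of Corollary 3.8.

We have not shown that it is optimal when many stiff components share a subspace, or that stiff components must pay the full factor $m$. Finding a cheap substitute for the exact centers also remains open.

## APPENDIX

## A. PROOF OF THE MAIN THEORY

We use two facts about log-concave functions.

- **Grünbaum's inequality** [14]: a log-concave distribution gives mass at least $1/e$ to every closed halfspace containing its mean.
- **Prékopa's theorem** [16]: integrating out some variables of a log-concave function leaves a log-concave function.

Four lemmas precede the proof of Theorem 3.4. The first justifies the normalization.

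LEMMA A.1. *We have $\|w^{(0)}-w^*\|\le\sigma\le4\kappa^{3/2}\|w^{(0)}-w^*\|$. If $\sigma>0$, then $\xi^*\in\mathcal C$ and $|\rho|\le1$ on $\mathcal C$.*

PROOF. First define $\varphi_i$ and $\psi$ with scale $1$ in place of $\sigma$. Let $\Phi=\sum_i\varphi_i$, $r=\psi+\frac12\|\cdot\|^2$ and $\hat x=\hat w-w^{(0)}$. Then $\hat x$ minimizes $r$, $\psi(\hat x)=0$, and $0\le\Phi\le\frac\kappa2\|\cdot\|^2$. Hence

$$r(\hat x)+\tfrac12\|x^*-\hat x\|^2\le r(x^*)\le r(\hat x)+\tfrac\kappa2\|\hat x\|^2.$$

This gives $\|x^*\|\le\sigma$ and $\psi(x^*)\le\kappa\|\hat x\|^2\le\sigma^2$. Since $-\hat x\in\partial\psi(\hat x)$, we also have $\psi(x)\ge-\|\hat x\|\|x\|\ge-\sigma^2$ whenever $\|x\|\le\sigma$.

Next, $x^*=\operatorname{prox}_\psi(-\nabla\Phi(x^*))$ and $\hat x=\operatorname{prox}_\psi(0)$. Nonexpansiveness gives $\|\hat x\|\le(1+\kappa)\|x^*\|$, which is the upper bound on $\sigma$.

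After rescaling, $\|x^*\|\le1$, $\psi(x^*)\le1$, $\|g_i^*\|\le\ell_i\le\kappa$, and $\psi\ge-1$ on the unit ball. □

The second lemma describes how $Z$ responds to a cut and to a change of score.

LEMMA A.2. *Let $W$ have curvature $A$, and let $\bar\xi=(z,\dots)$ be the center of $(W,\mathcal K)$.*

*(a) A cut in Step 1 lowers $\log Z$ by at least $0.45$.*

*(b) Let $G$ be continuous and concave on $\mathcal C$, with $|G|\le B$, and $B$-Lipschitz in $x$. For $0\le a\le1/(2B)$ and $b\in\mathbb R^d$, adding $aG+\langle b,z-x\rangle$ to $W$ raises $\log Z$ by at most*

$$aG(\bar\xi)+a^2B^2(2+1/A)+\|b\|^2/A.$$

PROOF. Let $Y$ have density $e^{W(\xi_y)}/Z$ with respect to $\nu$ on $\mathcal K$. Partial maximization preserves concavity, so $Y$ is log-concave. Its mean is $\pi\bar\xi$.

(a) By (2.3), $q_i(\bar\xi)<-\gamma$. The cut therefore removes $\{q_i\le q_i(\bar\xi)\}$, which has probability at least $1/e$. Finally, $-\log(1-1/e)>0.45$.

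(b) We treat the two additions separately and suppress $\mathcal K$. Define

$$\chi(b)=\log Z(W+\langle b,z-x\rangle)-\log Z(W)-\frac{\|b\|^2}{2A}.$$

The function $W+\langle b,z-x\rangle-\|b\|^2/(2A)$ equals $-\frac A2\|x+b/A\|^2$ plus an affine function of $(\xi,b)$. It is jointly concave. Maximizing over fibers and applying Prékopa's theorem shows that $\chi$ is concave.

Evaluating the new score at the old maximizers $\xi_y$ and applying Jensen's inequality gives $\chi(b)\ge-\|b\|^2/(2A)$. Since $\chi(0)=0$, concavity implies, for $s>0$,

$$\chi(b)\le-\chi(-sb)/s\le s\|b\|^2/(2A).$$

Letting $s\to0$ yields

$$\log Z(W+\langle b,z-x\rangle)\le\log Z(W)+\|b\|^2/(2A).\tag{A.1}$$

For the other addition, let $x_y$ be the first entry of $\xi_y$. On the fiber over $y$, strong concavity gives

$$(W+aG)(\xi)-(W+aG)(\xi_y)\le-\tfrac A2\|x-x_y\|^2+aB\|x-x_y\|\le\frac{a^2B^2}{2A}.$$

Also $e^v\le1+v+v^2$ for $|v|\le1$, and $\mathbb EG(\xi_Y)\le G(\bar\xi)$. Thus, whenever $aB\le1$,

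$$\log Z(W+aG)\le\log Z(W)+aG(\bar\xi)+a^2B^2+\frac{a^2B^2}{2A}.\tag{A.2}$$

The maximum over a fiber is convex in $W$, so $\log Z$ is convex in $W$ by Hölder's inequality. Averaging (A.1) at $2b$ and (A.2) at $2a$ proves the claim. □

For $i\in\mathcal S$, define

$$D_i(u)=\varphi_i(u)-\varphi_i(x^*)-\langle g_i^*,u-x^*\rangle,\qquad E_i(u,h)=D_i(u)+\frac{\|h-g_i^*\|^2}{\lambda_i}.$$

The third lemma tracks this nonnegative energy through Steps 2 and 4.

LEMMA A.3. *Let $v=(u+\eta z)/(1+\eta)$ and $\Delta=\nabla\varphi_i(v)-h$. Let $\delta$ be the restriction of $\Delta$ to any block. Then*

$$(1+\eta)E_i(v,h)-E_i(u,h)\le\eta\Big[\langle\nabla\varphi_i(v)-g_i^*,z-x^*\rangle+\frac{2\|\Delta\|^2}{\lambda_i}\Big],\tag{A.3}$$

$$E_i(v-\delta/\lambda_i,\ h+\delta/2)\le E_i(v,h)-\frac{\|\delta\|^2}{4\lambda_i}.\tag{A.4}$$

PROOF. Put $p=\nabla D_i(v)=\nabla\varphi_i(v)-g_i^*$. Convexity and $v-u=\eta(z-v)$ give

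$$D_i(v)-D_i(u)\le\eta\langle p,z-v\rangle.$$

Since $D_i$ is convex and $\ell_i$-smooth with minimum $0$ at $x^*$, and $\lambda_i\ge4\ell_i$,

$$D_i(v)\le\langle p,v-x^*\rangle-\frac{\|p\|^2}{2\ell_i}\le\langle p,v-x^*\rangle-\frac{2\|p\|^2}{\lambda_i}.$$

These two bounds and $\|h-g_i^*\|^2\le2\|p\|^2+2\|\Delta\|^2$ prove (A.3).

For (A.4), note that $\langle\Delta,\delta\rangle=\|\delta\|^2$. By smoothness, $D_i$ changes by at most

$$-\frac{\langle p,\delta\rangle}{\lambda_i}+\frac{\|\delta\|^2}{2\lambda_i}=-\frac{\langle h-g_i^*,\delta\rangle}{\lambda_i}-\frac{\|\delta\|^2}{2\lambda_i}.$$

The second term of $E_i$ changes by exactly $\langle h-g_i^*,\delta\rangle/\lambda_i+\|\delta\|^2/(4\lambda_i)$. Adding the two changes gives (A.4). □

The number $N$ of iterations is deterministic. The final weight satisfies $M^6\le A_N\le2M^6$. Since $(1+\eta)^N\le M^7$, we have $\eta N\le8\log M$. The values of $\eta A$ over all iterations sum to at most $A_N$.

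The fourth lemma gives bounds that hold on every run.

LEMMA A.4. *Throughout Algorithm 1, the function $G$ in (2.2) satisfies the conditions of Lemma A.2 with $B=M^2$, and*

$$\log Z(W,\mathcal K)-W(\xi^*)\ge-9k\log M-1.\tag{A.5}$$

*In particular, the centers are defined and Step 1 always terminates.*

PROOF. Initially $E_i\le\ell_i/2+\ell_i^2/\lambda_i\le\ell_i$. Step 2 raises $E_i$ by at most $\eta D_i(z)\le2\eta\ell_i$, and Step 4 does not raise it. Therefore

$$\|h_i\|\le\ell_i+\sqrt{\lambda_i\ell_i(1+2\eta N)}\le\lambda_i(1+\eta N).$$

We have $\sum_i\lambda_i\le128n\kappa$ and $M\ge1000n\kappa$. So these bounds sum over $i$ to at most $M^2/100$. It follows that $|G|\le M^2/50+2n\kappa+3\le M^2$, and $G$ is $M^2$-Lipschitz in $x$.

We next bound the oscillation of $W$ on $\mathcal C$. The initial score contributes at most $1$, and Step 3 contributes at most $2M^2A_N$ in total.

Up to a constant, the total contribution of component $i$ through Step 4 is linear in $x$, with coefficient

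$$-\frac2{r_i}\sum_sA_s\big(h_i^{(s+1)}-h_i^{(s)}\big).$$

Since $A_s$ increases, summation by parts bounds its norm by $4A_N\max_s\|h_i^{(s)}\|/r_i$. The oscillation of $W$ is therefore at most $M^9$.

Let $\tau=M^{-9}$ and $\mathcal C'=(1-\tau)\xi^*+\tau\mathcal C$. Every cut has $q_i(\xi^*)\ge0$ and $|q_i|\le4\kappa$ on $\mathcal C$. Thus $q_i\ge-4\kappa\tau\ge-\gamma$ on $\mathcal C'$, and so $\pi\mathcal C'\subseteq\mathcal K$.

By concavity, $W\ge W(\xi^*)-1$ on $\mathcal C'$. Since $\nu(\pi\mathcal C')=\tau^k$, inequality (A.5) follows. Step 1 terminates by (A.5) and Lemma A.2(a). □

PROOF OF THEOREM 3.4. At the start of each iteration, $W$ has curvature $A$. Define

$$\Psi=\log Z(W,\mathcal K)-W(\xi^*)+A\Big[\sum_{i\in\mathcal S}E_i(u_i,h_i)+\tfrac12\|u_0-x^*\|^2\Big].$$

Initially $\log Z\le0$, so $\Psi\le(\kappa+1)/\kappa\le2$. Each cut lowers $\Psi$ by at least $0.45$.

Now condition on the state after Step 1. Let $v_i$ be the value of $u_i$ after Step 2, and put $\Delta_i=\nabla\varphi_i(v_i)-h_i$. Write

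$$X=\sum_{i\in\mathcal S}\langle\nabla\varphi_i(v_i)-g_i^*,z-x^*\rangle+\tfrac12\|z-x^*\|^2.$$

We bound the expected change of each part of $\Psi$ during Steps 2–5.

*The term $\log Z$.* Step 1 ensures $G(\bar\xi)\le n\gamma$. Apply Lemma A.2(b) with $a=\eta A$ and $b=A\delta/r_i$, or with $b=0$ if no pair is drawn. The expected increase is at most

$$\mathrm{err}+\eta A\sum_{i\in\mathcal S}\frac{\|\Delta_i\|^2}{r_i},\qquad\mathrm{err}=\eta A\big[n\gamma+\eta M^4(2A+1)\big].\tag{A.6}$$

*The score of the true candidate.* We have $\bar\rho\ge\psi(z)$ because $\bar\xi\in\mathcal C$. Optimality of $x^*$ means $-x^*-\sum_{i=1}^ng_i^*\in\partial\psi(x^*)$. Hence

$$\bar\rho-\psi(x^*)+\frac{\|z\|^2-\|x^*\|^2}2\ge-\sum_{i=1}^n\langle g_i^*,z-x^*\rangle+\tfrac12\|z-x^*\|^2.$$

When this is substituted into (2.2), the terms with $i\in\mathcal H$ cancel. The expected increase of $W(\xi^*)$ is therefore

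$$\eta A\Big[G(\xi^*)+\sum_{i\in\mathcal S}\langle\Delta_i,z-x^*\rangle\Big]\ge\eta AX.\tag{A.7}$$

*The energies.* Convexity gives

$$(1+\eta)\|v_0-x^*\|^2\le\|u_0-x^*\|^2+\eta\|z-x^*\|^2.$$

Together with Lemma A.3, this bounds the expected increase of the last term of $\Psi$ by

$$\eta AX+\eta A\sum_{i\in\mathcal S}\Big(\frac2{\lambda_i}-\frac{r_i}{4\lambda_i}\Big)\|\Delta_i\|^2.\tag{A.8}$$

Add (A.6) and (A.8), and subtract (A.7). The terms in $X$ cancel. Since $r_i^2=8\lambda_i$ and $r_i\ge16$, the coefficient of $\eta A\|\Delta_i\|^2$ is

$$\frac1{r_i}+\frac2{\lambda_i}-\frac{r_i}{4\lambda_i}=\frac{16-r_i}{8\lambda_i}\le0.$$

So Steps 2–5 raise $\Psi$ by at most $\mathrm{err}$ in expectation. Over the whole run, these errors sum to at most $2M^6(nM^{-7}+5M^{-7})\le1$.

Let $N_{\rm cut}$ be the number of cuts. Summing over the iterations and applying (A.5) at the end gives

$$0.45\,\mathbb EN_{\rm cut}+\frac{M^6}2\,\mathbb E\|u_0-x^*\|^2\le4+9k\log M.\tag{A.9}$$

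*Accuracy.* Since $d_i<t_i$ on $\mathcal H$, we have $k\le7n\kappa$. The right side of (A.9) is then at most $M^2/100$, so $\mathbb E\|u_0-x^*\|^2\le M^{-4}/50$. By Lemma A.1,

$$\mathbb E\|w^{\rm out}-w^*\|^2\le\kappa^3M^{-4}\|w^{(0)}-w^*\|^2\le\epsilon\|w^{(0)}-w^*\|^2.$$

*Queries.* There are three contributions.

- The normalization uses $mn\le m\Gamma$ queries.
- A component $i\in\mathcal S$ receives $m\eta r_iN\le128\,mt_i\log M$ queries in expectation.
- If $\mathcal H$ is nonempty, then $k\le4\sum_{i\in\mathcal H}d_i$. By (A.9), $\mathbb EN_{\rm cut}\le82\sum_{i\in\mathcal H}d_i\log M$. Each cut uses $m$ queries.

The total is at most $130\,m\Gamma\log M$. □

## B. PROOF OF THE LOWER BOUND

The notation of the following lemma is local to this section.

LEMMA B.1. *For integers $k,T\ge1$, there is a random function $E$ on $\mathbb R^k$ that is $1$-strongly convex and $8000k^2$-smooth, has its minimizer in $[-2,2]^k$, and has the following property. Any randomized algorithm that outputs a point within $200^{-T}$ of the minimizer with probability at least $7/8$ makes at least $kT/192$ gradient queries in expectation.*

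PROOF. **Construction.** For $s=0,\dots,T$ and $a=1,\dots,k$, draw uniform signs $b_{s,a}$ and exponential variables $e_{s,a}$ of mean $1/3$, all independent. Set $\beta=1/200$, $\alpha_s=100k\beta^{2s}$, $o_0=0$ and $\theta_0=0$. Let

$$o_{s+1}=o_s+\beta^sb_s,\qquad\theta_{s+1}=\theta_s-\alpha_s/2,\qquad y_s(x)=(x-o_s)/\beta^s.$$

Define

$$p_s(y)=\max\Big\{-1,\ 2\|y\|_\infty-4,\ \max_a(-b_{s,a}y_a-e_{s,a})\Big\},$$

$$J_s(x)=\theta_s+\tfrac12\|x-o_s\|^2+\alpha_sp_s(y_s(x)),\qquad J=\max_{0\le s\le T}J_s.$$

We call the last $k$ terms of $p_s$ its *secret terms*. With $\Lambda=4000k^2$, let

$$E(x)=2\min_v\Big\{J(v)+\frac\Lambda2\|x-v\|^2\Big\}.$$

The function $J$ is $1$-strongly convex. Hence $E$ is $2\Lambda$-smooth, is $1$-strongly convex, and has the same minimizer as $J$. Its gradient at $x$ is determined by the minimizing $v$, which we call the proximal point.

**Comparison of levels.** Write $y=y_s(x)$. The quadratic terms of $J_{s+1}$ and $J_s$ differ by $\beta^{2s}(k/2-\langle b_s,y\rangle)$. Also $-1\le p_{s+1}\le2\|\cdot\|_\infty$ and $y_{s+1}(x)=(y-b_s)/\beta$. It follows that

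$$\left|\frac{J_{s+1}(x)-J_s(x)}{\alpha_s}+\frac12+p_s(y)\right|\le\frac{\|y\|_\infty+1}{50}.\tag{B.1}$$

The cubes $Q_s=\{x:\|y_s(x)\|_\infty\le50\}$ are nested. On $Q_{s+1}$ we have $\|y-b_s\|_\infty\le1/4$, and so $p_s(y)\le-3/4$. Two facts now follow from (B.1).

- **(P1)** On $Q_s$, the function $J_s$ dominates all earlier levels. This remains true if the secret terms of $p_s$ are deleted.
- **(P2)** If $p_s(y_s(x))\ge-2/5$, then $J_s(x)$ dominates all later levels.

For (P2), inequality (B.1) gives $J_s(x)\ge J_{s+1}(x)$ directly when $\|y\|_\infty\le4$. Otherwise it does so through $p_s(y)\ge\|y\|_\infty$. The point $x$ lies outside every later cube, so the same argument applies at each later level.

By (P1), $J(o_T)\le\theta_T$. On the other hand, $J>\theta_T$ wherever $\|y_T(x)\|_\infty=4$. By convexity, the minimizer has $\|y_T\|_\infty<4$. In particular it lies in $[-2,2]^k$.

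**A more informative oracle.** The oracle keeps a current level $s$, initially $0$, and all earlier levels are fully revealed. It processes a query $x$ by forming $y=\frac\Lambda{\Lambda+1}y_s(x)$. Put $\zeta=1/(20k)$.

- If $\|y\|_\infty>10$, it reveals nothing.
- Otherwise, let $\omega$ be the largest unrevealed secret term at $y$, with $\omega=-\infty$ if none remains. The oracle reveals $(b_{s,a},e_{s,a})$ for every unrevealed term whose value is at least $\omega-2\zeta$.
- If, in the second case, $\omega\le-1/3$, the level *closes*. The oracle reveals the rest of it and processes the same query at level $s+1$.

On reaching level $T$, the oracle reveals everything.

We check that the revealed data determine $\nabla E(x)$ when level $s$ does not close. In the coordinates $y_s$, the proximal point of $J_s$ minimizes

$$p_s(\cdot)+\frac{\Lambda+1}{200k}\|\cdot-y\|^2.$$

Since $p_s$ is $2$-Lipschitz, this point is within $\zeta$ of $y$. The same holds after deleting any secret terms.

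Suppose $\|y\|_\infty\le10$. The terms left unrevealed are dominated by a revealed term throughout this $\zeta$-ball. So the proximal point of $J_s$ is known. It lies in $Q_s$ and has $p_s>-1/3-\zeta>-2/5$. By (P1) and (P2), $J=J_s$ there. As $J\ge J_s$ everywhere, it is also the proximal point of $J$.

Suppose instead that $\|y\|_\infty>10$. Let $J_s^0$ be $J_s$ without its secret terms. Let $v$ be the proximal point of the known function $\tilde J=\max\{J_0,\dots,J_{s-1},J_s^0\}$.

If $\|y_s(v)\|_\infty<4$, then $\tilde J=J_s^0$ near $v$ by (P1). This would put $y_s(v)$ within $\zeta$ of $y$, which is impossible. Thus $\|y_s(v)\|_\infty\ge4$. Then $J_s(v)=J_s^0(v)$, and (P2) gives $J(v)=\tilde J(v)$. Since $J\ge\tilde J$, the point $v$ is the proximal point of $J$.

It therefore suffices to prove the bound for this oracle.

**Cost of one level.** Given the history, the unrevealed pairs at the current level are independent. Pair $a$ follows its prior restricted to a set $B_a$, which is described by one lower bound on $e_{s,a}$ for each sign. Later levels still follow their priors. Define the nonnegative potential

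$$\Pi=\#\{\text{revealed indices}\}+\sum_{a\text{ unrevealed}}\log\frac1{\Pr(B_a)},$$

where $\Pr$ is the prior. It is zero when the level opens. For a closing query, we evaluate it before the rest of the level is revealed.

Fix a query with $\|y\|_\infty\le10$ and at least one unrevealed index. Let $\Phi_a$ be the conditional distribution function of unrevealed term $a$. It is a mixture of two functions of the form $v\mapsto\min\{1,e^{3(v-c)}\}$. Hence it is continuous, and

$$\Phi_a(v-2\zeta)\ge e^{-6\zeta}\Phi_a(v).$$

Conditioning on the maximum and its index shows that at most $1+6k\zeta$ indices are revealed in expectation.

For an index that stays unrevealed, $\Pr(B_a)$ is multiplied by $\Phi_a(\omega-2\zeta)$. The product $\prod_a\Phi_a(\omega)$, taken over the previously unrevealed indices, is uniform on $[0,1]$. So the logarithmic terms increase by at most $1+6k\zeta$ in expectation. Each processed query therefore raises $\Pi$ by at most $3$ in expectation.

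At any fixed $y$, a secret term is at most $-1/3$ with prior probability at most $(1+e^{-1})/2<0.7$. Consequently, a closing query leaves $\Pi\ge k/3$.

Let $j_k=\max\{1,\lfloor k/12\rfloor\}$, so that $j_k\ge k/24$. We claim that a level closes within its first $j_k$ processed queries with probability at most $3/4$. For $k\ge12$, this follows from Markov's inequality for the stopped potential. For $k<12$, the first query closes the level with probability at most $0.7^k$.

**Summing over levels.** Treat the output as one additional query. A successful output lies in $Q_T$. At every level $s<T$ it makes all secret terms at most $-3/8$, so it closes every such level that is still open.

Thus, for each $s<T$, with probability at least $7/8-3/4=1/8$ the run succeeds and level $s$ processes at least $j_k+1$ queries. Consecutive levels share only the closing query. The expected number of actual queries is therefore at least $Tj_k/8\ge kT/192$. □

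PROOF OF THEOREM 3.7. Take $w^{(0)}=0$ and

$$T=\left\lfloor\frac{\log(1/(32\epsilon K))}{2\log200}\right\rfloor.$$

The assumption on $\epsilon$ gives $T\ge1$ and $T\ge\log(1/\epsilon)/(8\log200)$.

On each nonzero $U_{ij}$, draw an independent function $E_{ij}$ from Lemma B.1. Let $w_{ij}$ be the projection of $w$ onto $U_{ij}$, and set

$$f_i(w)=\frac\mu2\|w\|^2+n\mu\sum_{j:\,k_{ij}\ge1}\Big[E_{ij}(w_{ij})-\tfrac12\|w_{ij}\|^2\Big].$$

Each $f_i$ is $\mu$-strongly convex and $L_i$-smooth, and it satisfies (1.2). The minimizer $w^*$ of their average is the sum of the minimizers of the $E_{ij}$. Hence $\|w^*\|^2\le4K$.

By Markov's inequality, the algorithm's output is within $200^{-T}$ of $w^*$ with probability at least $1-4\epsilon K\cdot200^{2T}\ge7/8$.

Only queries to the pair $(i,j)$ depend on $E_{ij}$. By simulating the other functions internally, the algorithm becomes one to which Lemma B.1 applies. It therefore makes at least $k_{ij}T/192$ expected queries to that pair.

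Summing over the pairs gives at least $KT/192>10^{-4}K\log(1/\epsilon)$ queries on average over the instances. Some fixed instance therefore requires at least $10^{-4}K\log(1/\epsilon)$ queries in expectation. □
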